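# Mixed 0-1 Linear Programs under Objective Uncertainty: A Short Proof of the Completely Positive Representation under a Positivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Natarajan, Teo and Zheng that a completely positive program gives the largest expected value of a bounded mixed 0-1 linear program whose nonnegative objective coefficients have prescribed first and second moments. If the moments are only required to come from some nonnegative distribution, the asserted equality is false: we give a six-variable counterexample. We give a short elementary proof of the equality when, under some distribution with these moments, the coefficients of nonzero mean are simultaneously positive with positive probability. The proof actually uses a weaker condition, which we show to be necessary, so it covers every instance of the theorem in which the equality is true. The theorem's second assertion, on convergence in moments, is proved under its original assumptions.

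**Keywords.** Mixed 0-1 linear program; Moment bound; Completely positive program; Tightness

## 1. Introduction

A basic question about an optimization problem with random data is how large its optimal value can be on average. Let

$$
Z(\mathbf c)=\max\left\{\mathbf c^T\mathbf x \;:\; \mathbf a_i^T\mathbf x=b_i\ \ (i=1,\dots,m),\ \ \mathbf x\ge \mathbf 0,\ \ x_j\in\{0,1\}\ \ (j\in\mathcal B)\right\},\tag{1.1}
$$

where $\mathbf x\in\mathbb R^n$ and $\mathcal B\subseteq\{1,\dots,n\}$. Call a random vector $\tilde{\mathbf c}$, or its distribution, *admissible* if $\tilde{\mathbf c}\ge\mathbf 0$, $\mathbf E[\tilde{\mathbf c}]=\boldsymbol\mu$ and $\mathbf E[\tilde{\mathbf c}\tilde{\mathbf c}^T]=\Sigma$, for given $\boldsymbol\mu$ and $\Sigma$. The quantity studied here is

$$
Z_P=\sup\left\{\mathbf E[Z(\tilde{\mathbf c})] : \tilde{\mathbf c}\text{ admissible}\right\}.\tag{P}
$$

Natarajan, Teo and Zheng [10] bounded $Z_P$ by the value $Z_C$ of a completely positive program of order $2n+1$. Their main result, Theorem 3.3 of [10], makes two assertions under Assumptions (A1)–(A3) below. The first is that $Z_P=Z_C$. The second is that an optimal matrix is a limit of moment matrices of nonnegative objectives and feasible solutions. (We refer throughout to the authors' manuscript of [10], and have not compared its wording with the journal text.)

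Their proof builds distributions whose moments are correct only in the limit. It then passes to the limit using Skorohod's theorem, the continuous mapping theorem, uniform integrability and the closure of a moment cone. We replace this analysis by one observation: a mean-zero jump, applied where an admissible vector is positive, raises the second moment without changing the mean or leaving the orthant. This gives distributions with exactly the prescribed moments and with value at least $(1-\epsilon)Z_C$.

Some positivity is needed, because **the equality is false under (A1)–(A3) alone**. What we prove under those assumptions is the following.

- The bound $Z_P\le Z_C$ and the convergence assertion hold as stated (Theorem 3.3).
- The equality holds if, under some admissible distribution, all coefficients of nonzero mean are simultaneously positive with positive probability (Theorem 3.3). This includes all moment matrices interior to the completely positive cone.
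- The condition that our proof really uses is necessary and sufficient for the equality (Theorem 4.1).
- For the maximum of six nonnegative random variables, one can have $Z_P=3/4$ and $Z_C\ge1$ (Proposition 5.1).

**Structure of the paper.** Earlier work is discussed in §2. The whole proof is in §3. The converse is in §4 and the counterexample in §5; neither is used in §3. Closing comments are in §6.

**Notations and Definitions.** Vectors are bold, random quantities carry a tilde, and inequalities between vectors are entrywise. We write $\mathbf e$ for the vector of ones and $\mathbb 1_G$ for the indicator of $G$. A matrix $W$ is *completely positive*, written $W\succeq_{cp}0$, if it is a finite sum of matrices $\mathbf v\mathbf v^T$ with $\mathbf v\ge\mathbf 0$. These matrices form a closed convex cone [2]. The *moment matrix* of a random vector $\tilde{\mathbf z}$ is $\mathbf E[\tilde{\mathbf y}\tilde{\mathbf y}^T]$, where $\tilde{\mathbf y}=(1,\tilde{\mathbf z})$.

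## 2. Literature Review

### 2.1. Completely Positive Representations.

Burer [5] represented mixed 0-1 quadratic programs as completely positive programs by showing that the terms of a decomposition encode feasible points. This is the first half of the proof in [10]. Our Proposition 3.1 is his argument, with the Cauchy–Schwarz step written as a sum of squares. That form is also known; see, for example, [4].

The approach of [10] has been carried over to Wasserstein ambiguity sets by Hanasusanto and Kuhn [8] and by Xu and Burer [14]. Unluturk, Padmanabhan and Natarajan [13] recently adapted it to maxima of quadratics, with lower bounds on the cross moments. The ambiguity sets in these papers differ from the one in (P).

### 2.2. Restoring a Missing Second Moment.

A decomposition yields a discrete distribution whose second moment matrix may fall short of $\Sigma$. When negative coefficients are allowed, Gaussian noise supplies the difference. This is done in [10, Theorem 4.1] and in the semidefinite formulations of [9, 11]. It is the closest precedent for our Proposition 3.2, which uses skewed noise on a suitable event in order to stay in the orthant.

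Rare, large values supply the difference only in the limit. That device appears in [10] and in the truncated moment problem [7], and we borrow it for the convergence assertion.

Moment bounds are commonly studied by duality, under the assumption that the moments are interior to the moment cone [3]. Our positivity condition is weaker. It resembles Dickinson's description [6] of the interior of the completely positive cone, which asks for full rank and one strictly positive factor, but it has no rank requirement. We have not seen the argument of §3.3 based on Proposition 3.2, or the results of §4 and §5, in earlier work.

## 3. The Cross Moment Model and Its Tightness

### 3.1. Notations and Assumptions.

Let $\mathcal L=\{\mathbf x\ge\mathbf 0:\mathbf a_i^T\mathbf x=b_i,\ i=1,\dots,m\}$, and let $\mathcal F\subseteq\mathcal L$ be the feasible region of (1.1). The assumptions of [10] are as follows.

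**(A1)** An admissible distribution exists.

**(A2)** Every $\mathbf x\in\mathcal L$ has $x_j\le1$ for all $j\in\mathcal B$.

**(A3)** $\mathcal F$ is nonempty and bounded.

Call a vector $\mathbf v\ge\mathbf 0$ *reachable* if $\mathbf P(\tilde{\mathbf c}\ge t\mathbf v)>0$ for some admissible $\tilde{\mathbf c}$ and some $t>0$. Equivalently, some admissible vector is, with positive probability, positive in every coordinate where $\mathbf v$ is. Reachability therefore depends only on the support of $\mathbf v$, and it passes to vectors of smaller support. Our positivity condition is:

**(A4)** $\boldsymbol\mu$ is reachable.

### 3.2. Formulation.

The completely positive program of [10] is

$$
\begin{aligned}
Z_C=\max\quad&\operatorname{tr}(Y)\\
\text{s.t.}\quad&\mathbf a_i^T\mathbf p=b_i,\quad \mathbf a_i^TX\mathbf a_i=b_i^2&&i=1,\dots,m\\
&X_{jj}=p_j&&j\in\mathcal B\\
&W:=\begin{pmatrix}1&\boldsymbol\mu^T&\mathbf p^T\\ \boldsymbol\mu&\Sigma&Y^T\\ \mathbf p&Y&X\end{pmatrix}\succeq_{cp}0.
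\end{aligned}\tag{C}
$$

We identify a solution $(\mathbf p,Y,X)$ with its matrix $W$. Every feasible $W$ has a finite decomposition

$$
W=\sum_{k}\begin{pmatrix}\alpha_k\\ \boldsymbol\beta_k\\ \boldsymbol\gamma_k\end{pmatrix}\begin{pmatrix}\alpha_k\\ \boldsymbol\beta_k\\ \boldsymbol\gamma_k\end{pmatrix}^T,\qquad \alpha_k\in\mathbb R_+,\quad \boldsymbol\beta_k,\boldsymbol\gamma_k\in\mathbb R^n_+.\tag{3.1}
$$

Put $\mathcal K_0=\{k:\alpha_k=0\}$ and $R=\sum_{k\in\mathcal K_0}\boldsymbol\beta_k\boldsymbol\beta_k^T$. Call $W$ *regular* if it has a decomposition in which $\boldsymbol\beta_k$ is reachable for every $k\in\mathcal K_0$.

### 3.3. Tightness.

The first proposition turns a decomposition into a distribution that lacks only $R$. The second is the tool for putting $R$ back.

**Proposition 3.1** (after Burer [5]). *Assume (A2) and (A3). Let $W$ be feasible for (C), with decomposition (3.1). There is a finitely supported random pair $(\tilde{\mathbf d},\tilde{\mathbf x})\in\mathbb R^n_+\times\mathcal F$ whose moment matrix is $W$ with $\Sigma$ replaced by $\Sigma-R$.*

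*Proof.* For each $i$,

$$
\sum_k(\mathbf a_i^T\boldsymbol\gamma_k-b_i\alpha_k)^2=\mathbf a_i^TX\mathbf a_i-2b_i\,\mathbf a_i^T\mathbf p+b_i^2=0,
$$

so $\mathbf a_i^T\boldsymbol\gamma_k=b_i\alpha_k$ for all $k$. If $\alpha_k=0$, the ray from a point of $\mathcal F$ in direction $\boldsymbol\gamma_k$ stays in $\mathcal L$. By (A2) its coordinates in $\mathcal B$ are constant. The ray thus stays in $\mathcal F$, and (A3) gives $\boldsymbol\gamma_k=\mathbf 0$.

Since $\sum_k\alpha_k^2=1$, we may let $(\tilde{\mathbf d},\tilde{\mathbf x})$ equal $(\boldsymbol\beta_k,\boldsymbol\gamma_k)/\alpha_k$ with probability $\alpha_k^2$, for $k\notin\mathcal K_0$. This pair has the stated moment matrix, and $\tilde{\mathbf x}\in\mathcal L$. For $j\in\mathcal B$, the variable $\tilde x_j(1-\tilde x_j)$ is nonnegative by (A2) and has mean $p_j-X_{jj}=0$. Hence $\tilde x_j\in\{0,1\}$. $\square$

**Proposition 3.2.** *If $\mathbf v$ is reachable, there is a nonnegative random vector with mean $\boldsymbol\mu$ and second moment matrix $\Sigma+\mathbf v\mathbf v^T$.*

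*Proof.* Choose an admissible $\tilde{\mathbf c}$ and $t>0$ such that $G=\{\tilde{\mathbf c}\ge t\mathbf v\}$ has probability $q>0$. Independently of $\tilde{\mathbf c}$, let $\tilde\xi$ equal $-t$ with probability $1/(1+qt^2)$ and $1/(qt)$ otherwise. Then $\mathbf E[\tilde\xi]=0$ and $\mathbf E[\tilde\xi^2]=1/q$. The vector

$$
\tilde{\mathbf c}+\mathbb 1_G\,\tilde\xi\,\mathbf v
$$

is nonnegative by the choice of $G$. It has the required moments because all terms linear in $\tilde\xi$ have mean zero. $\square$

**Theorem 3.3.** *Assume (A1)–(A3). Then $Z_P\le Z_C$, and the following hold for every $W$ feasible for (C).*

*(i) There are random pairs in $\mathbb R^n_+\times\mathcal F$ whose moment matrices converge to $W$.*

*(ii) If $W$ is regular, then $Z_P\ge\operatorname{tr}(Y)$.*

*If (A4) also holds, every feasible $W$ is regular, and therefore $Z_P=Z_C$.*

*Proof.* **Step 1: The upper bound.** The set $\mathcal F$ is a finite union of polytopes. List their vertices, and let $\mathbf x(\mathbf c)$ be the first one that is optimal in (1.1). For admissible $\tilde{\mathbf c}$, the moment matrix of $(\tilde{\mathbf c},\mathbf x(\tilde{\mathbf c}))$ is an average of completely positive matrices, so it is completely positive. It satisfies the linear constraints of (C) because $\mathbf x(\tilde{\mathbf c})\in\mathcal F$. Its objective value is $\mathbf E[Z(\tilde{\mathbf c})]$. Hence $Z_P\le Z_C$.

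For the remaining steps, fix a decomposition of $W$ and take $(\tilde{\mathbf d},\tilde{\mathbf x})$ from Proposition 3.1. Adding a zero term if necessary, assume $N:=|\mathcal K_0|\ge1$. Let $0<\epsilon<1$.

**Step 2: Convergence in moments.** Let each $\tilde\xi_k$ equal $1/\epsilon$ with probability $\epsilon^2$ and $0$ otherwise, independently of the others and of $(\tilde{\mathbf d},\tilde{\mathbf x})$. The nonnegative vector $\tilde{\mathbf w}=\sum_{k\in\mathcal K_0}\tilde\xi_k\boldsymbol\beta_k$ has mean $O(\epsilon)$ and second moment matrix $R+O(\epsilon^2)$. So $(\tilde{\mathbf d}+\tilde{\mathbf w},\tilde{\mathbf x})$ has moment matrix $W+O(\epsilon)$, which proves (i).

**Step 3: Matching the moments exactly.** Suppose the decomposition is one that makes $W$ regular. For $k\in\mathcal K_0$, Proposition 3.2 gives a nonnegative vector $\tilde{\mathbf c}_k$ with mean $\boldsymbol\mu$ and second moment matrix

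$$
\Sigma+\frac{N(1-\epsilon)}{\epsilon}\,\boldsymbol\beta_k\boldsymbol\beta_k^T.
$$

Let $\tilde{\mathbf c}_\epsilon$ be the mixture that gives weight $1-\epsilon$ to $\tilde{\mathbf d}$ and weight $\epsilon/N$ to each $\tilde{\mathbf c}_k$. Its mean is $\boldsymbol\mu$, and its second moment matrix is

$$
(1-\epsilon)(\Sigma-R)+\epsilon\Sigma+(1-\epsilon)R=\Sigma.
$$

So $\tilde{\mathbf c}_\epsilon$ is admissible. Since $Z\ge0$ on $\mathbb R^n_+$ and $\tilde{\mathbf x}\in\mathcal F$,

$$
Z_P\ \ge\ \mathbf E[Z(\tilde{\mathbf c}_\epsilon)]\ \ge\ (1-\epsilon)\,\mathbf E[\tilde{\mathbf d}^T\tilde{\mathbf x}]\ =\ (1-\epsilon)\operatorname{tr}(Y).
$$

As $\epsilon$ is arbitrary, (ii) follows.

Finally, if $\mu_j=0$, then $\Sigma_{jj}=0$ by (A1), so every $\boldsymbol\beta_k$ vanishes in coordinate $j$. Under (A4), every $\boldsymbol\beta_k$ is therefore reachable. $\square$

**Remark 3.4.** The maximum in (C) is attained: the feasible set is nonempty and closed, and $\operatorname{tr}(W)$ is bounded on it by Proposition 3.1. Part (i), applied to an optimal $W$, is the convergence assertion of [10]. As there, the objective and the solution are specified by a joint distribution. The pair in Step 2 is finitely supported, so an arbitrarily small nonnegative perturbation of its objective values makes the solution a function of the objective.

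**Remark 3.5.** Assumption (A4) holds if some admissible distribution has a density, or if the moments come from a sample containing one strictly positive observation. It is not affected by slack variables, whose coefficients are identically zero.

It also holds if the prescribed moment matrix $M$ of $\tilde{\mathbf c}$ is interior to the completely positive cone. Indeed, the convex cone generated by the matrices $(1,\mathbf c)(1,\mathbf c)^T$ with $\mathbf c\ge\mathbf 0$ is dense in that cone. A convex set has the same interior as its closure [12, Theorem 6.3], so the smaller cone contains $M-\delta(1,\mathbf e)(1,\mathbf e)^T$ for small $\delta>0$. This gives an admissible distribution with an atom at $\mathbf e$.

**Remark 3.6.** One could read the support requirement of [10] as saying that the support is *all* of $\mathbb R^n_+$. Then (A4) is automatic. The supremum in (P) is also unchanged, since any admissible distribution can be mixed with an arbitrarily small amount of one with full support. On that reading, Theorem 3.3 proves the theorem of [10] with no added assumption. We have used the weaker reading because [10] explicitly allows moments computed from empirical distributions.

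## 4. Extension: A Necessary and Sufficient Condition

We now show that Step 3 applies whenever the equality is true. We use the Richter–Tchakaloff theorem (see [1]): if $f:\mathbb R^n_+\to\mathbb R^r$ is measurable, $\tilde{\mathbf c}\ge\mathbf 0$, and $f(\tilde{\mathbf c})$ is integrable, then $\mathbf E[f(\tilde{\mathbf c})]$ is a convex combination of at most $r+1$ values of $f$.

**Theorem 4.1.** *Under (A1)–(A3), $Z_P$ is the maximum of $\operatorname{tr}(Y)$ over the regular feasible solutions of (C). In particular, $Z_P=Z_C$ if and only if (C) has a regular optimal solution.*

*Proof.* By Theorem 3.3(ii), it suffices to find a regular feasible solution of value $Z_P$. Take admissible vectors $\tilde{\mathbf c}^{\,\nu}$ with $\mathbf E[Z(\tilde{\mathbf c}^{\,\nu})]\to Z_P$, and let $W^\nu$ be their feasible matrices from Step 1. By the quoted theorem,

$$
W^\nu=\sum_{k=1}^{K}\mathbf y_k^\nu(\mathbf y_k^\nu)^T,\qquad \mathbf y_k^\nu=\alpha_k^\nu\,\bigl(1,\ \mathbf c_k^\nu,\ \mathbf x(\mathbf c_k^\nu)\bigr),\qquad \alpha_k^\nu\ge0,\quad\mathbf c_k^\nu\ge\mathbf 0,
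$$

with $K$ independent of $\nu$. The upper left block of this identity shows that the distribution with mass $(\alpha_k^\nu)^2$ at $\mathbf c_k^\nu$ is admissible.

The sums $\sum_k\|\mathbf y_k^\nu\|^2=\operatorname{tr}(W^\nu)$ are bounded. Along a subsequence, each $\mathbf y_k^\nu$ therefore converges to some $(\alpha_k,\boldsymbol\beta_k,\boldsymbol\gamma_k)\ge\mathbf 0$. These limits decompose a feasible $W$ of value $Z_P$.

If $\boldsymbol\beta_k\ne\mathbf 0$, then for large $\nu$ the vector $\alpha_k^\nu\mathbf c_k^\nu$ is positive wherever $\boldsymbol\beta_k$ is. So $\mathbf c_k^\nu$ is an atom of an admissible distribution and is positive on the support of $\boldsymbol\beta_k$. Thus $\boldsymbol\beta_k$ is reachable. The zero vector is reachable too, so $W$ is regular. $\square$

## 5. Application: A Gap for the Highest Order Statistic

Take $n=6$, $\mathcal B=\emptyset$ and the single constraint $\mathbf e^T\mathbf x=1$. Then $Z(\mathbf c)=\max_jc_j$, and (A2) and (A3) hold. The example rests on the classical fact that the even and the odd vertices of the three-dimensional cube have the same moments up to order two.

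For nonempty $S\subseteq\{1,2,3\}$, let

$$
\mathbf c^S=\frac1{|S|}\bigl(\mathbb 1_S,\ 2\cdot\mathbb 1_{S^c}\bigr)\in\mathbb R^6_+,
$$

where $\mathbb 1_S$ and $\mathbb 1_{S^c}$ are indicator vectors in $\mathbb R^3$. The value $Z(\mathbf c^S)$ is $2$, $1$ or $1/3$ according as $|S|$ is $1$, $2$ or $3$.

Let $\pi$ put mass $1/12$ on each $\mathbf c^S$ with $|S|=1$, and mass $3/4$ on $\mathbf c^{\{1,2,3\}}$. Let $\boldsymbol\mu$ and $\Sigma$ be the moments of $\pi$, so that (A1) holds.

**Proposition 5.1.** *In this instance, $Z_P=3/4$ and $Z_C\ge1$.*

*Proof.* **Step 1: Bounding $Z_C$.** For every $S$, including $\emptyset$, put $\mathbf y_S=(|S|,\ \mathbb 1_S,\ 2\cdot\mathbb 1_{S^c})\in\mathbb R^7_+$. The entries of $\mathbf y_S\mathbf y_S^T$ are polynomials of degree at most two in the three coordinates of $\mathbb 1_S$. Each monomial omits a coordinate, so it cancels in an alternating sum over $S$. Hence

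$$
\frac1{12}\sum_{|S|\text{ odd}}\mathbf y_S\mathbf y_S^T=\frac1{12}\sum_{|S|=2}\mathbf y_S\mathbf y_S^T+\frac1{12}\,\mathbf y_\emptyset\mathbf y_\emptyset^T.
$$

For nonempty $S$ we have $\mathbf y_S=|S|\,(1,\mathbf c^S)$. The left side is thus the moment matrix of $\pi$. The first term on the right is the moment matrix of a vector $\tilde{\mathbf d}$ that is uniform on the three points $\mathbf c^S$ with $|S|=2$.

So $\tilde{\mathbf d}$ has mean $\boldsymbol\mu$ and second moment matrix $\Sigma-\boldsymbol\beta\boldsymbol\beta^T$, where $\boldsymbol\beta=(0,0,0,1,1,1)/\sqrt3$. Add $(0,\boldsymbol\beta,\mathbf 0)(0,\boldsymbol\beta,\mathbf 0)^T$ to the moment matrix of $(\tilde{\mathbf d},\mathbf x(\tilde{\mathbf d}))$. The result is feasible for (C) and has value $\mathbf E[Z(\tilde{\mathbf d})]=1$.

**Step 2: Computing $Z_P$.** Let $\tilde{\mathbf c}$ be admissible. Every polynomial of degree at most two has the same mean under $\tilde{\mathbf c}$ as under $\pi$. Write $\mathbf c=(\mathbf u,2\mathbf v)$ with $\mathbf u,\mathbf v\in\mathbb R^3_+$. The quadratics

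$$
(u_1+u_2+u_3-1)^2,\qquad (u_i+v_i-u_j-v_j)^2,\qquad u_iv_i\qquad(1\le i,j\le3)
$$

are nonnegative on the orthant and vanish on the support of $\pi$. They therefore vanish almost surely at $\tilde{\mathbf c}$.

Where they all vanish, each pair $(u_i,v_i)$ is $(t,0)$ or $(0,t)$, with $t=u_1+v_1$. The equation $u_1+u_2+u_3=1$ then forces $t=1/|S|$, where $S=\{i:u_i>0\}$. So $\tilde{\mathbf c}$ is almost surely one of the seven points $\mathbf c^S$.

On these points, the quadratic $(1-t)(3t-1)$ is zero when $|S|$ is odd and $1/4$ when $|S|=2$. Its mean under $\pi$ is zero, so $|S|$ is almost surely odd. On the four remaining points, $Z$ agrees with the affine function $(5t-1)/2$. Its mean is therefore the same as under $\pi$:

$$
\mathbf E[Z(\tilde{\mathbf c})]=\tfrac14\cdot2+\tfrac34\cdot\tfrac13=\tfrac34.\qquad\square
$$

The example locates the error in [10]. Step 4 of the proof there observes that a point $(1,\boldsymbol\mu,\Sigma,z)$ is a limit of attainable combinations of moments and values, and infers that $z\le Z_P$. This requires $Z_P$ to be upper semicontinuous as a function of the moments, which fails here with $z=1$. In our terms, $\boldsymbol\beta$ is not reachable, since the last three coordinates of an admissible vector are never all positive.

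## 6. Conclusion

Under (A1)–(A4), the completely positive representation follows from one sum of squares, one two-point random variable and one mixture. Under (A1)–(A3) alone, the program remains a valid upper bound and the convergence assertion remains true, but the bound can be strict. It is tight precisely when (C) has a regular optimal solution, and in that case the same short proof applies.
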